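\documentclass[journal,onecolumn,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\blkdiag}{\operatorname{blkdiag}}
\newcommand{\xs}{x_\star}
\newcommand{\ws}{w_\star}
\newcommand{\Uh}{\mathcal{U}_{\mathrm{hard}}}
\newcommand{\Ue}{\mathcal{U}_{\mathrm{easy}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\huge Nearly Cubic Lower Bounds on Exact ReLU Networks for Generic LASSO and sGMC Solution Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
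\maketitle

\begin{abstract}
The solution map of the scaled generalized minimax concave (sGMC) model, which includes LASSO, is piecewise linear. Zhang and Yamada, who proved this, asked how to turn the map into a compact neural network. We prove lower bounds that allow arbitrary real weights and hold for almost every $m\times n$ sensing matrix. With $k=\min\{m,n\}$, a ReLU network that computes the map exactly has at least $(1/4-o(1))k^3/\log_2k$ edges, whatever its depth. For $m=\Theta(n)$, an exact network with $O(n^2)$ distinct weights, the budget of weight-tied LISTA, needs depth $2^{\Omega(n)}$. For $m=\Theta(n)$, depth $L\ge n^4$ and unrestricted width, the least number of distinct weights is $\Theta(n^2+n^3/\log L)$. If also $m\ge n$ and $\log n\ll\log L\ll n$, we find the constant: counting weights up to sign, LASSO needs $(1/2+o(1))n^3/\log_2L$, and the primal-dual map of the nonconvexly regularized model needs twice as many. Its primal map attains each of the two values almost everywhere on a nonempty open set of matrices. Under a standard sparse recovery condition, we also find the optimal order, again for $L\ge n^4$, when exactness is required only at sparse solutions.
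\end{abstract}

\tableofcontents

\section{Introduction}
Sparse least-squares methods estimate a vector from an observation $y\in\R^m$ by solving
\begin{equation}\label{eq:model}
\underset{x\in\R^n}{\text{minimize}}\;\;\tfrac12\|y-Ax\|_2^2+\lambda\Psi(x)
\end{equation}
for a sensing matrix $A\in\R^{m\times n}$ and some $\lambda>0$. The choice $\Psi=\|\cdot\|_1$ is LASSO \cite{tib96}. To reduce its bias while keeping \eqref{eq:model} convex, Selesnick \cite{sel17} proposed a family of nonconvex penalties that includes
\[
\Psi(x)=\|x\|_1-\min_{z\in\R^n}\Big(\|z\|_1+\frac{\rho}{2\lambda}\|A(x-z)\|_2^2\Big),\qquad \rho\in[0,1).
\]
Zhang and Yamada \cite{zy} named the resulting problem the scaled generalized minimax concave (sGMC) model. It is LASSO when $\rho=0$. They proved that its min-norm solution $\xs(y,\lambda)$, and a primal-dual extension $\ws$ of it, are continuous and piecewise linear with at most $3^{2n}$ linear zones. For fixed $A$ and $\rho$, a finite ReLU network therefore computes the solution exactly. They raised the problem of finding a compact one \cite[Remark 5]{zy}.

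There is a natural size to aim for. The map is determined by the $mn$ entries of $A$ and by $\rho$. For LASSO it is the limit of the iterative soft-thresholding algorithm, which repeats one layer with $O(mn+n^2)$ weights, and the learned variant LISTA \cite{gl10} keeps the same budget. Since a real weight can store unlimited information, one might hope that this many weights suffice for an exact network of moderate depth. We prove that, for almost every $A$ with $m=\Theta(n)$:
\begin{enumerate}[label=\arabic*)]
\item an exact network has $\Omega(n^3/\log n)$ edges, and one with only $O(n^2)$ distinct weights is exponentially deep,
\item the trade-off between depth and distinct weights that lies behind this is optimal up to a constant factor at every depth $L\ge n^4$.
\end{enumerate}

\subsection{Our Contributions}
Write $k=\min\{m,n\}$. All results concern generic matrices (Def. \ref{def:generic}), which include Gaussian matrices with probability one.
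\begin{enumerate}[label=\arabic*)]
\item We prove that an exact network of depth $L$ with $P$ distinct weights satisfies
\[
\log_2\binom{P+k^2L}{P}\ge\Big(\frac12-o(1)\Big)k^3,
\]
and that it has at least $(1/4-o(1))k^3/\log_2 k$ edges (Thm. \ref{thm:lower}). Width, skip connections, biases and precision are unrestricted.

\item We construct networks that match the first bound in order for $m=\Theta(n)$ and $L\ge n^4$ (Thm. \ref{thm:upper}). If also $m\ge n$ and $\log n\ll\log L\ll n$, the leading constants agree (Cor. \ref{cor:sharp}). This measures the cost of debiasing in that range: passing from LASSO to the sGMC map $\xs$ is asymptotically free for nearly orthonormal columns, and it doubles the number of weights in the worst case.

\item For $m\le n$, we treat networks that are exact only where the solution is $s$-sparse. If $3\le s\le m/4$ and $\ell_1$-minimization recovers all $s$-sparse vectors, the optimal number of distinct weights at depth $L\ge n^4$ is $\Theta(mn+mns\log(n/s)/\log L)$ (Thm. \ref{thm:sparse}).
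\end{enumerate}
The networks in the upper bounds are extremely wide. They show that the bounds on distinct weights cannot be improved, and they are not compact. We do not decide whether exact networks with polynomially many edges exist.

\subsection{Related Works}
Work on unrolled sparse solvers mainly concerns convergence within a prescribed architecture. Chen et al. \cite{chen18} proved linear convergence of a variant of LISTA to a sparse signal. Ablin et al. \cite{ablin19} described the deep layers of LISTA networks that converge to the LASSO solution.

Every continuous piecewise linear function has an exact ReLU network \cite{arora18}, and Brunck et al. \cite{brunck26} recently showed that two hidden layers suffice. Less is known about size. Hertrich and Sering \cite{hs24} built networks of polynomial size for maximum flows and asked for lower bounds. Hertrich and Loho \cite{hl24} proved exponential bounds for monotone and input-convex networks. Black et al. \cite{black26} showed that there exist matroids whose maximum-weight basis value needs unrestricted networks of exponential size. These results concern other functions than ours.

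For LASSO, Mairal and Yu \cite{my12} constructed a regularization path with $(3^n+1)/2$ pieces. Counting breakpoints along a line, as in \cite{tel16}, then gives a bound of $2^{\Omega(n/L)}$ units for their particular matrix. This argument gives nothing superlinear once $L\ge n$. We know of no earlier bound for the LASSO or sGMC map that exceeds the order $mn$ of its parameter count at unrestricted depth. We reuse the recursion of \cite{my12} in Appx. \ref{app:hard}.

Our counting argument is that of Shoup and Smolensky \cite{ss96}, who bounded linear circuits through the dimension spanned by products of coefficients; see also Raz \cite{raz10}. The closest result for ReLU networks is due to Krishnan and Mossel \cite{km26}. They used linear independence over $\mathbb{Q}$ to prove $w^L=\Omega(2^n)$ for networks of width $w$ that compute a specially designed function on $\{0,1\}^n$. The main new step here is Prop. \ref{prop:table}, which finds an asymptotically optimal number of independent products among the slopes of the solution map.

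\subsection{Paper Organization}
Sec. \ref{sec:notation} fixes notation and Sec. \ref{sec:local} describes the slopes of the solution map. Sec. \ref{sec:whole} and Sec. \ref{sec:sparse} state the results for the whole map and for sparse solutions. The lower bound is proved in Sec. \ref{sec:prooflower} and the upper bound in Sec. \ref{sec:proofupper}. Sec. \ref{sec:conclusion} concludes. The appendices contain the quoted facts and the remaining proofs.

\section{Notations}\label{sec:notation}

\subsection{Numbers, Vectors and Matrices}
We write $[n]=\{1,\dots,n\}$, $(u)_+=\max\{u,0\}$ and $\log=\log_2$. The \emph{individual degree} of a polynomial is its largest degree in a single variable. The matrix $A$ has columns $a_1,\dots,a_n$, and $A_S$ consists of those indexed by $S$. For any matrix $X$, the submatrix with rows $S$ and columns $T$ is $X_{S,T}$. Throughout,
\[
k\coloneqq\min\{m,n\},\qquad G\coloneqq A^\top A,\qquad \F\coloneqq\mathbb{Q}(\sqrt\rho).
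\]

\begin{definition}\label{def:generic}
The matrix $A$ is \emph{generic} if its entries are algebraically independent over $\F$.
\end{definition}
There are countably many nonzero polynomials over $\F$, and each vanishes on a null set. So for each $\rho$, almost every $A$ is generic. If $\rho$ is algebraic, the entries $\exp(\sqrt p)$ for $mn$ distinct primes $p$ give an explicit example, by the Lindemann--Weierstrass theorem. Any $k$ columns of a generic matrix are linearly independent. Its columns are also in general position in the sense of \cite{tib13}, since otherwise a nonzero integer polynomial would vanish at $A$.

\subsection{Networks}
\begin{definition}\label{def:network}
A \emph{network} is a finite directed acyclic graph with designated input and output nodes. Each non-input node forms a weighted sum of its predecessors and adds a bias. It outputs the result $u$ if it is a linear unit, and $(u)_+$ if it is a ReLU. Weights and biases are arbitrary real numbers. We denote by
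\begin{itemize}
\item $W$ the number of edges,
\item $L$ the \emph{depth}, which is the largest number of edges on a directed path,
\item $P$ the number of \emph{distinct weights}, where $c$ and $-c$ count as one weight and biases are not counted.
\end{itemize}
For a map $f$, let $P_L(f)$ be the least $P$ among networks of depth at most $L$ that equal $f$ on its domain.
\end{definition}
Since $u=(u)_+-(-u)_+$, hidden linear units can be replaced by ReLUs without changing $L$ or $P$.

\section{Local Structure of the Solution Map}\label{sec:local}

\subsection{The Optimality Condition and Candidate Solution Maps}
As in \cite{zy}, we regard the sGMC model as the case $r=0$ of
\[
\min_{x\in\R^n}\max_{z\in\R^n}\;\tfrac12\|y-Ax\|_2^2+\lambda\|x\|_1-\lambda\|z\|_1-\tfrac\rho2\|A(x-z)\|_2^2+\sqrt\rho\,r^\top Az .
\]
Put $b=(y,r)\in\R^{2m}$, $w=(x,z)\in\R^{2n}$, and
\[
C\coloneqq\blkdiag(A,\sqrt\rho A),\qquad
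K\coloneqq\begin{bmatrix}1-\rho&\rho\\-\rho&\rho\end{bmatrix},\qquad
M\coloneqq K\otimes G,\qquad \xi\coloneqq C^\top b-Mw .
\]
By Fact \ref{fact:zy} in Appx. \ref{app:facts}, $w$ is a saddle point if and only if
\begin{equation}\tag{OPT}\label{eq:opt}
\xi_i=\lambda\sign(w_i)\ \text{ if }w_i\ne0,\qquad |\xi_i|\le\lambda\ \text{ if }w_i=0 .
\end{equation}
From now on $A$ is generic. The saddle point is then unique, and we denote it by $\ws(b,\lambda)$. The sGMC solution $\xs(y,\lambda)$ is the first half of $\ws((y,0),\lambda)$.

A \emph{pattern} is a pair $E=(S,T)$ of subsets of $[n]$, which we identify with $S\cup(n+T)\subset[2n]$. It is \emph{admissible} if $|S|,|T|\le k$, and $T=\emptyset$ in the case $\rho=0$. The support of $\ws$ is always admissible, by Fact \ref{fact:zy} and \eqref{eq:opt}. For admissible $E$, the matrix $M_{E,E}$ is invertible, because its symmetric part $\blkdiag((1-\rho)G_{S,S},\rho G_{T,T})$ is positive definite. For $\sigma\in\{0,\pm1\}^{2n}$ with admissible support $E$, define the linear maps
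\begin{equation}\label{eq:candidate}
\hat w^\sigma_E\coloneqq M_{E,E}^{-1}\big([C^\top b]_E-\lambda\sigma_E\big),\qquad
\hat w^\sigma_i\coloneqq0\ \ (i\notin E),\qquad
\hat\xi^\sigma\coloneqq C^\top b-M\hat w^\sigma
\end{equation}
of $(b,\lambda)$. By \eqref{eq:opt}, $\ws=\hat w^\sigma$ wherever $\sign(\ws)=\sigma$.

\subsection{Stable Patterns and Exposed Sets}
\begin{definition}
A pattern $E$ is \emph{stable} at $(b,\lambda)$ if $\ws(b,\lambda)$ has support $E$ and satisfies $|\xi_i|<\lambda$ for all $i\notin E$. A set $S\subset[n]$ is \emph{exposed} if some $\eta\in\R^m$ satisfies $|a_i^\top\eta|=1$ for $i\in S$ and $|a_i^\top\eta|<1$ for $i\notin S$.
\end{definition}
For an admissible pattern $E=(S,T)$ and $p\in S$, put
\[
g_{E,p}\coloneqq A_S\big([M_{E,E}^{-1}]_{p,S}\big)^\top\in\R^m,\qquad h_{E,p}\coloneqq[M_{E,E}^{-1}]_{p,p}.
\]

\begin{lemma}\label{lem:slopes}
If $E=(S,T)$ is stable at a point, then $\ws$ is linear near that point, and for $p\in S$ the gradient of its $p$th component with respect to $y$ is $g_{E,p}$. Moreover,
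\begin{equation}\label{eq:h}
h_{E,p}=(1-\rho)\,g_{E,p}^\top\, g_{(S,\emptyset),p}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\sigma$ be the sign vector at the point. The signs of $\hat w^\sigma$ and the strict inequalities persist nearby. So $\hat w^\sigma$ satisfies \eqref{eq:opt} there and equals $\ws$. The gradient is read from \eqref{eq:candidate}. Finally, $(1-\rho)A_S^\top g_{(S,\emptyset),p}$ is the $p$th unit vector of $\R^S$, which gives \eqref{eq:h}.
\end{IEEEproof}

\begin{lemma}\label{lem:exposed}
The following holds for generic $A$.
\begin{enumerate}[label=(\alph*)]
\item Some exposed set has size $k$, and every subset of an exposed set is exposed.
\item If $S$ is exposed and $\lambda>0$, then $(S,\emptyset)$ is stable at $((y,0),\lambda)$ for some $y$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) An exposed set has at most $m$ elements. Indeed, $m+1$ equations $A_S^\top\eta=\sigma$ with $\sigma\in\{\pm1\}^{S}$ would make the nonzero polynomial $\det[A_S^\top\;\;\sigma]$ vanish. Thus $A_S^\top$ is onto for exposed $S$. We can therefore move $\eta$ slightly so that $|a_i^\top\eta|$ decreases on any chosen part of $S$ and is unchanged on the rest of $S$. This proves the claim on subsets. If $m\ge n$, then $A^\top$ is onto and $[n]$ is exposed. If $m<n$, a vertex of the polytope $\{\eta:\|A^\top\eta\|_\infty\le1\}$ exposes at least $m$ indices.

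(b) Take $x$ with support $S$ and signs $a_i^\top\eta$, so small that $\|\rho Gx\|_\infty<\lambda$. For $z=0$ and $y=(1-\rho)Ax+\lambda\eta$ we get $\xi=(\lambda A^\top\eta,\rho Gx)$. Hence \eqref{eq:opt} holds, with strict inequalities off the support.
\end{IEEEproof}

\section{Networks for the Whole Solution Map}\label{sec:whole}

\subsection{Lower Bounds at Every Depth}
The lower bound needs exactness for only one value of $\lambda$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0$ with the following property. Let $\rho\in[0,1)$ and $\lambda>0$, and let $A\in\R^{m\times n}$ be generic. For a network with $W$ edges, depth $L$ and $P$ distinct weights, consider the inequality
\begin{equation}\label{eq:main}
\min\Big\{\log\binom{P+k^2L}{P},\;W\log(k^2+1)\Big\}\ \ge\ \vartheta k^3-c_0k^{8/3}.
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If the network computes $\xs(\cdot,\lambda)$ on $\R^m$, then \eqref{eq:main} holds with $\vartheta=1/2$, and $P\ge mk$.
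\item If $\rho>0$, $m\ge n$, and the network computes $\ws(\cdot,\lambda)$ on $\R^{2m}$, then \eqref{eq:main} holds with $\vartheta=1$.
\item If $\rho>0$ and $m\ge n\ge2$, there is a nonempty open set $\Uh\subset\R^{m\times n}$ such that (a) holds with $\vartheta=1$ for every generic $A\in\Uh$.
\end{enumerate}
\end{theorem}

\begin{remark}[Consequences of Theorem \ref{thm:lower}]\label{rem:consequences}
Consider an exact network for $\xs(\cdot,\lambda)$, and let $k\to\infty$.
\begin{enumerate}[label=\arabic*)]
\item At every depth, $W\ge(1/4-o(1))k^3/\log k$.
\item The binomial coefficient is at most $(k^2L+1)^P$, so \eqref{eq:main} gives
\begin{equation}\label{eq:Plower}
P\ge\frac{(\vartheta-o(1))k^3}{\log(k^2L+1)}.
\end{equation}
For $m=\Theta(n)$ and $P=O(n^2)$, this forces $L\ge2^{\Omega(n)}$. Weight-tied LISTA iterates $x\mapsto\operatorname{soft}(V_1y+V_2x)$ and has $P\le mn+n^2+1$, even if its thresholds vary between layers. No choice of $V_1$ and $V_2$ makes it exact in $2^{o(n)}$ iterations.
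\item The binomial coefficient is also at most $(P+1)^{k^2L}$, so $P+1\ge2^{(1/2-o(1))k/L}$. This holds for almost every $A$, however well conditioned.
\item The proof uses only that each unit outputs either its affine input or zero. The rule that chooses between the two may be arbitrary, so hard thresholding and hard routing are covered as well.
\end{enumerate}
\end{remark}

An architecture that is too small cannot even approach the solution map as its weights vary. Appx. \ref{app:floor} proves this in the following form.

\begin{corollary}\label{cor:floor}
Let $A$ be generic. Fix a graph, the kind of each unit, and an assignment of a sign and one of $P$ parameters to each edge. If \eqref{eq:main} fails for $\vartheta=1/2$, then there are a compact set and a number $\eps_0>0$ such that, for all parameters and biases, the network differs from $\xs(\cdot,\lambda)$ by at least $\eps_0$ somewhere on that set.
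\end{corollary}

\begin{remark}[Proof sketch of Theorem \ref{thm:lower}]
Each slope of a network is a polynomial of degree at most $L$ in its weights. Products of a few slopes therefore span a space of limited dimension over $\F$. To find many independent products among the true slopes, we move the Gram matrix along a curve on which each chosen $h_{E,p}$, after rescaling, tends to a function of a single Gram entry. Nearly all the other columns act as a ruler: their membership in $E$ selects one of $2^{k-o(k)}$ or $4^{k-o(k)}$ positions for a pole of that function. One curve serves nearly all $k^2/2$ entries at once.
\end{remark}

\subsection{A Matching Construction and the Optimal Constants}
The networks below take $\lambda$ as an input and have no biases. For $m\ge n$, let $\Ue$ be the open set of matrices of full column rank for which $G^{-1}$ is strictly diagonally dominant. It contains all matrices with orthonormal columns.

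\begin{theorem}\label{thm:upper}
There are absolute constants $n_0$ and $c_1$ such that, for $n\ge n_0$, $L\ge n^4$ and generic $A\in\R^{m\times n}$,
\begin{equation}\label{eq:upper}
P_L(f)\le mn+n^2+\frac{\vartheta n^3+c_1n^2\log n}{\log\lfloor L/(4n^3)\rfloor}
\end{equation}
in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $f=\ws$ or $f=\xs$, and $\vartheta=1$,
\item $f=\xs$, $\rho=0$ and $\vartheta=1/2$,
\item $f=\xs$, $\rho>0$, $m\ge n$, $A\in\Ue$ and $\vartheta=1/2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $n\to\infty$ with $m=\Theta(n)$, and let $A$ be generic.
\begin{enumerate}[label=(\alph*)]
\item For all $\rho\in[0,1)$ and $L\ge n^4$, both $P_L(\xs)$ and $P_L(\ws)$ are $\Theta(n^2+n^3/\log L)$.
\item If also $m\ge n$, $\log L/\log n\to\infty$ and $(\log L)/n\to0$, then
\[
\frac{P_L(f)\log L}{n^3}\longrightarrow
\begin{cases}
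1/2&\text{for }f=\xs\text{ and }\rho=0\text{ (LASSO)},\\
1/2&\text{for }f=\xs,\ \rho>0\text{ and }A\in\Ue,\\
1&\text{for }f=\xs,\ \rho>0\text{ and }A\in\Uh,\\
1&\text{for }f=\ws\text{ and }\rho>0.
\end{cases}
\]
For $f=\xs$ and any generic $A$, the ratio lies between $1/2-o(1)$ and $1+o(1)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Freezing an input changes only biases, so Thm. \ref{thm:lower} applies to these networks and $P_L(\xs)\le P_L(\ws)$. For $L\ge n^4$ and large $n$, the denominators in \eqref{eq:Plower} and \eqref{eq:upper} lie between $\frac15\log L$ and $2\log L$. Together with $P\ge mk$, this gives (a). In (b), both denominators are $(1+o(1))\log L$, and $mn+n^2=o(n^3/\log L)$.
\end{IEEEproof}

\section{Networks for Sparse Solutions}\label{sec:sparse}
In compressed sensing $m$ is much smaller than $n$, and mainly the sparse solutions matter. Let $\mathcal D_s$ be the set of $(y,\lambda)$ at which each half of $\ws((y,0),\lambda)$ has at most $s$ nonzero entries. For LASSO, this just says that $\xs$ is $s$-sparse.

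\begin{theorem}\label{thm:sparse}
Let $\rho\in[0,1)$, $m\le n$ and $3\le s\le m/4$. Suppose that $A$ is generic and that every $s$-element subset of $[n]$ is exposed.
\begin{enumerate}[label=(\alph*)]
\item Fix $\lambda>0$. A network that equals $\xs(y,\lambda)$ whenever $(y,\lambda)\in\mathcal D_s$ satisfies $P\ge mn$ and
\[
\min\Big\{\log\binom{P+mnL}{P},\;W\log(mn+1)\Big\}\ \ge\ \frac{mns\log(n/s)}{384}.
\]
\item If $n\ge n_0$ and $L\ge n^4$, then, with absolute implied constants,
\[
P_L(\xs|_{\mathcal D_s})=\Theta\Big(mn+\frac{mns\log(n/s)}{\log L}\Big).
\]
\end{enumerate}
\end{theorem}
The proof is in Appx. \ref{app:sparse}.

\begin{remark}[Consequences of Theorem \ref{thm:sparse}]
Let $A$ have independent standard Gaussian entries, with $m\le n$ and $m/\log n\to\infty$. By Fact \ref{fact:cs}, the hypothesis holds with probability $1-e^{-\Omega(m)}$ for an $s$ with $s\log(n/s)=\Theta(m)$. An exact network then has $\Omega(m^2n/\log n)$ edges. If it has only $O(mn)$ distinct weights, its depth is $2^{\Omega(m)}$.
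\end{remark}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}
The proof is organized around one notion.

\begin{definition}
A \emph{$(t,R)$-table} is an array of numbers or functions with $t$ rows and $R$ entries in each row. It is \emph{free} over a field if the $R^t$ products formed by taking one entry from each row are linearly independent over that field.
\end{definition}
Suppose that each row consists of linearly independent functions of its own variable, and that the $t$ variables range independently. Then the table is free over $\R$, since a tensor product of independent families is independent. We call such a table \emph{separated}.

The proof has three steps.
\begin{enumerate}[label=\arabic*)]
\item \textbf{Step 1:} a small network admits no large free table of numbers $h_{E,p}$.
\item \textbf{Step 2:} a large free table exists, because it has a separated limit.
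\item \textbf{Step 3:} the patterns in this table occur in the solution map.
\end{enumerate}

\subsection{Step 1: Bound Free Tables by the Size of the Network}
We say that a network \emph{serves} $E$ if $E$ is stable at some $((y_0,r),\lambda)$ and the network outputs the first half of $\ws((y,r),\lambda)$ for all $y$ in a ball around $y_0$. Any inputs other than $y$ are frozen here.

\begin{proposition}\label{prop:count}
Suppose that a $(t,R)$-table of numbers $h_{E,p}$ is free over $\F$. Suppose that a network serves both $(S,T)$ and $(S,\emptyset)$ for every pattern $(S,T)$ in the table. Then
\[
R^t\le\min\Big\{\binom{P+2tL}{P},\;(2t+1)^W\Big\}.
\]
\end{proposition}
\begin{IEEEproof}
A \emph{configuration} replaces each ReLU by the identity or by zero. Under a configuration the network is an affine function of $y$. Each of its slopes is a sum, over directed paths, of the product of the weights on the path. We call this sum a \emph{path polynomial}. It has integer coefficients and total degree at most $L$ in the $P$ distinct weights. It has individual degree at most one in the $W$ edge weights.

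Let $E$ be served, and shrink its ball so that the solution is affine on it (Lemma \ref{lem:slopes}). At each point of the ball, this affine map agrees with the affine map of some configuration. There are finitely many configurations, and finitely many proper affine subspaces cannot cover a ball. So for one configuration the two maps are identical, and every entry of $g_{E,p}$ is the value of a path polynomial.

By \eqref{eq:h}, a product of $t$ table entries is thus a polynomial over $\F$ of total degree at most $2tL$ in the distinct weights. It also has individual degree at most $2t$ in the edge weights. There are $\binom{P+2tL}{P}$ monomials of the first kind and $(2t+1)^W$ of the second. The values of either family span a space over $\F$ that contains $R^t$ independent numbers.
\end{IEEEproof}

\subsection{Step 2: Construct a Large Free Table}
In this step $G$ is replaced by a symmetric $k\times k$ matrix $X$ of indeterminates. For $S,T\subset[k]$, with $T=\emptyset$ if $\rho=0$, this makes $h_{E,p}$ a rational function of $X$ over $\F$. It is well defined because $M_{E,E}$ is invertible at $X=I$.

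\begin{proposition}\label{prop:table}
For $k\ge64$ there is a $(t,R)$-table of functions $h_{E,p}(X)$ that is free over $\R$ and has $2t\le k^2$, in each of the following versions:
\begin{enumerate}[label=(\roman*)]
\item $\rho\in[0,1)$, all patterns have $T=\emptyset$, and $t\log R\ge k^3/2-O(k^{8/3})$,
\item $\rho\in(0,1)$ and $t\log R\ge k^3-O(k^{8/3})$.
\end{enumerate}
The implied constants are absolute.
\end{proposition}
\begin{IEEEproof}
Describe a pattern $(S,T)$ by giving each index a \emph{type} $\tau\subset\{1,2\}$. The type contains $1$ if the index is in $S$, and $2$ if it is in $T$. Group the rows and columns of $M_{E,E}$ by index. The block for indices $l,l'$ of types $\tau,\tau'$ is then $X_{ll'}K_{\tau,\tau'}$. Let $\bar\tau=\{1\}$ in version (i) and $\bar\tau=\{1,2\}$ in version (ii). Put
\[
\bar K\coloneqq K_{\bar\tau,\bar\tau},\qquad
\Pi_\tau\coloneqq K_{\bar\tau,\tau}K_{\tau,\tau}^{-1}K_{\tau,\bar\tau}\quad(\emptyset\ne\tau\subset\bar\tau),\qquad \Pi_\emptyset\coloneqq0 .
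\]

\textbf{Part 1: the table.} Let $\nu=\lfloor k^{1/3}\rfloor$ and $\ell=\lfloor(k-\binom\nu2)/\nu\rfloor$. Choose $\nu$ disjoint groups of $\ell$ indices in $[k]$. For each pair of groups, reserve one further index, called its \emph{probe}. The \emph{ruler} of a probe consists of the $N\coloneqq(\nu-2)\ell$ indices in the other groups, listed as $l_1,\dots,l_N$.

The table has one row for each unordered pair $\{i,j\}$ of indices from different groups. Let $p$ be the probe of these two groups. The entries of the row are the functions $h_{E,p}$ for the following patterns:
\begin{itemize}
\item the indices $p,i,j$ have type $\bar\tau$,
\item each ruler index $l_a$ has a type $\tau_a\subset\bar\tau$,
\item all other indices have type $\emptyset$.
\end{itemize}
In version (i) we allow all $R=2^N$ choices of $(\tau_a)$. In version (ii) we fix $\tau_1=\{1\}$ and $\tau_2=\{2\}$, and allow all $R=4^{N-2}$ choices of the rest. Since $\nu\ell=k-O(k^{2/3})$,
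\[
t=\tbinom\nu2\ell^2=k^2/2-O(k^{5/3}),\qquad 2t\le k^2,\qquad N=k-O(k^{2/3}).
\]
The table therefore has the stated size.

\textbf{Part 2: the limit.} Take one real variable $u_{ij}$ for each row, and positive constants $\kappa_1,\dots,\kappa_N$ to be fixed in Part 3. Let $X(\eps)$ be the symmetric matrix that agrees with the identity except for the following entries:
\begin{align*}
X_{ij}&=\eps^2u_{ij}/2&&\text{for $i,j$ in different groups},\\
X_{pp}&=2,\quad X_{pi}=1&&\text{for each probe $p$ and each $i$ in its two groups},\\
X_{pl_a}&=\eps\sqrt{\kappa_a}&&\text{for each probe $p$ and each $l_a$ in its ruler}.
\end{align*}
This matrix need not be positive definite. That is harmless, because we use it only to test identities between rational functions.

Fix an entry of row $\{i,j\}$, and order its indices as $p,i,j,l_1,\dots,l_N$. Then
\[
M_{E,E}=\begin{bmatrix}2\bar K&U\\V&H_0+\eps^2H_1\end{bmatrix},\qquad
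H_0=\blkdiag(\bar K,\bar K,K_{\tau_1,\tau_1},\dots,K_{\tau_N,\tau_N}).
\]
The block row $U$ consists of $\bar K$, $\bar K$ and the blocks $\eps\sqrt{\kappa_a}K_{\bar\tau,\tau_a}$. The block column $V$ consists of $\bar K$, $\bar K$ and the blocks $\eps\sqrt{\kappa_a}K_{\tau_a,\bar\tau}$. The matrix $H_1$ does not depend on $\eps$. Its diagonal blocks vanish, and its $(i,j)$ and $(j,i)$ blocks equal $u_{ij}\bar K/2$. Hence
\[
UH_0^{-1}V=2\bar K+\eps^2\sum_a\kappa_a\Pi_{\tau_a},\qquad
UH_0^{-1}H_1H_0^{-1}V=u_{ij}\bar K+O(\eps).
\]
Using $(H_0+\eps^2H_1)^{-1}=H_0^{-1}-\eps^2H_0^{-1}H_1H_0^{-1}+O(\eps^4)$, we find the Schur complement
\[
2\bar K-U(H_0+\eps^2H_1)^{-1}V=\eps^2\Big(u_{ij}\bar K-\sum_a\kappa_a\Pi_{\tau_a}\Big)+O(\eps^3).
\]
The number $h_{E,p}$ is the $(1,1)$ entry of its inverse. So for all but finitely many values of $u_{ij}$, the value $h_{E,p}(X(\eps))$ is defined for small $\eps\ne0$, and
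\begin{equation}\label{eq:limit}
\lim_{\eps\to0}\eps^2h_{E,p}(X(\eps))=\phi_\tau(u_{ij}),\qquad
\phi_\tau(u)\coloneqq\Big[\Big(u\bar K-\sum_a\kappa_a\Pi_{\tau_a}\Big)^{-1}\Big]_{1,1}.
\end{equation}

\textbf{Part 3: the functions $\phi_\tau$ are linearly independent.} In version (i), take $\kappa_a=2^a$. Then
\[
\phi_\tau(u)=\frac{1}{(1-\rho)\big(u-\sum_{a:\tau_a\neq\emptyset}2^a\big)},
\]
and these functions have distinct poles.

In version (ii), take $\kappa_1=1+\rho$, $\kappa_2=1$ and $\kappa_a=\rho\,3^{-a}$ for $a\ge3$. Let $\alpha$, $\beta$ and $\gamma$ be the sums of $\kappa_a$ over the types $\{1\}$, $\{2\}$ and $\{1,2\}$, respectively. Direct calculation gives $\det K=\rho$ and
\[
\Pi_{\{1\}}=K-\begin{bmatrix}0&0\\0&\frac{\rho}{1-\rho}\end{bmatrix},\qquad
\Pi_{\{2\}}=K-\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad \Pi_{\{1,2\}}=K .
\]
With $v=u-\alpha-\beta-\gamma$, it follows that
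\[
\phi_\tau(u)=\frac{v+\alpha/(1-\rho)}{v^2+(\alpha+\beta)v+\alpha\beta/(1-\rho)} .
\]
We have $0<\alpha-\beta<2\rho$ and $\alpha\beta\ge1$. The discriminant $(\alpha-\beta)^2-4\rho\alpha\beta/(1-\rho)$ is therefore negative, and $\phi_\tau$ has two conjugate nonreal poles.

These poles determine $\tau$. Their sum is
\[
\alpha+\beta+2\gamma=2+\rho+\rho\sum_{a\ge3}|\tau_a|\,3^{-a},
\]
and a finite ternary expansion is unique. So the sum determines every $|\tau_a|$, and hence $\alpha+\beta$. The discriminant then determines $\alpha\beta$. Since $\alpha>\beta$, we recover $\alpha$, whose ternary expansion identifies the indices of type $\{1\}$. Thus in both versions every $\phi_\tau$ has a pole that no other has, which proves independence.

\textbf{Part 4: freeness.} Suppose that a real linear combination of the $R^t$ products vanishes identically in $X$. Substitute $X(\eps)$, multiply by $\eps^{2t}$ and let $\eps\to0$. By \eqref{eq:limit}, the same combination vanishes for the table with entries $\phi_\tau(u_{ij})$. That table is separated by Part 3, so all coefficients are zero.
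\end{IEEEproof}

\subsection{Step 3: Realize the Table in the Solution Map}
We may assume $k\ge65$, since a large $c_0$ makes \eqref{eq:main} trivial otherwise.

Consider the Gram matrix of any $j\le k$ columns of $A$. Its entries on and above the diagonal are algebraically independent over $\F$. Indeed, the Gram matrices of real $m\times j$ matrices contain an open set of symmetric matrices, so a nonzero polynomial in the Gram entries is a nonzero polynomial in the columns. A table of rational functions over $\F$ that is free over $\R$ therefore becomes, at this Gram matrix, a table of numbers that is free over $\F$. By Props. \ref{prop:count} and \ref{prop:table}, inequality \eqref{eq:main} follows once the required patterns are served.

(a) By Lemma \ref{lem:exposed}, we can relabel the columns so that the network serves $(S,\emptyset)$ for every $S\subset[k]$. Version (i) applies. Next, for $p\in[k]$, the vector $g=g_{(\{p\},\emptyset),p}$ equals $a_p/((1-\rho)\|a_p\|_2^2)$, so $a_p=g/((1-\rho)\|g\|_2^2)$. The entries of $g$ are values of path polynomials. The field generated over $\F$ by the $P$ weights thus contains $mk$ algebraically independent numbers, which gives $P\ge mk$.

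(b) Here $C^\top$ is onto. Given any $w$, choose $b$ with $C^\top b=Mw+\lambda\sign(w)$. Then $\supp(w)$ is stable at $(b,\lambda)$. So all patterns are served, and version (ii) applies.

(c) Take $\Uh$ from Lemma \ref{lem:hard} in Appx. \ref{app:hard}. The network serves $(S\cup\{n\},T)$ for all $S,T\subset[n-1]$. Take version (ii) on the indices $[n-1]$ and add $n$ to every $S$. The new table of functions of an $n\times n$ matrix is still free, because it reduces to the old one at $\blkdiag(X,1)$. Replacing $k$ by $k-1$ affects only $c_0$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:upper}}\label{sec:proofupper}
We work on an arbitrary nonempty set $\mathcal D$ of parameters $\theta=(b,\lambda)$ with $\lambda>0$, so that the construction also serves Thm. \ref{thm:sparse}. Let $\Sigma=\{\sign(\ws(\theta)):\theta\in\mathcal D\}$. There are again three steps.
\begin{enumerate}[label=\arabic*)]
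\item \textbf{Step 1:} we express $\ws$ on $\mathcal D$ through the candidate maps for $\sigma\in\Sigma$.
\item \textbf{Step 2:} we generate all their coefficients from a short list of weights.
\item \textbf{Step 3:} we bound the degree of a common denominator.
\end{enumerate}

\subsection{Step 1: Write the Solution as a Minimum of Penalized Candidates}
This is a standard exact-penalty argument. For $\sigma\in\Sigma$ with support $E$, put
\[
v^\sigma(\theta)\coloneqq\sum_{i\in E}(-\sigma_i\hat w_i^\sigma)_++\sum_{i\notin E}\big[(\hat\xi^\sigma_i-\lambda)_++(-\hat\xi^\sigma_i-\lambda)_+\big].
\]

\begin{lemma}\label{lem:min}
There is $\Gamma>0$ such that, for all $\theta\in\mathcal D$ and $i\in[2n]$,
\[
[\ws(\theta)]_i=\min_{\sigma\in\Sigma}\big(\hat w^\sigma_i(\theta)+\Gamma v^\sigma(\theta)\big).
\]
\end{lemma}
\begin{IEEEproof}
On the convex set $\{\lambda>0\}$, the map $\ws$ is continuous and equals one of finitely many linear maps at each point. It is therefore piecewise linear along every segment, with bounded slopes, and so it is Lipschitz.

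Let $Z_\sigma$ be the polyhedral cone $\{\theta:\lambda\ge0,\ v^\sigma(\theta)=0\}$. Its part with $\lambda>0$ is nonempty because $\sigma\in\Sigma$, and hence is dense in $Z_\sigma$. On that part $\hat w^\sigma$ satisfies \eqref{eq:opt}, so it equals $\ws$. The Lipschitz map $\ws-\hat w^\sigma$ is thus bounded by a multiple of $\dist(\theta,Z_\sigma)$. By Fact \ref{fact:hoffman}, a single $\Gamma$ gives $\|\ws-\hat w^\sigma\|_\infty\le\Gamma v^\sigma$ for all $\sigma\in\Sigma$ and all $\theta$ with $\lambda>0$. Every term of the minimum is therefore at least $[\ws(\theta)]_i$. The term for $\sigma=\sign(\ws(\theta))$ attains it.
\end{IEEEproof}

\subsection{Step 2: Generate All Slopes from Few Weights}
We use the familiar device of writing exponents in a base $B$.

\begin{proposition}\label{prop:build}
Let $n\ge n_0$, $L\ge n^4$ and $B=\lfloor L/(4n^3)\rfloor$. Suppose that the entries of $M$ are given as integer polynomials of individual degree at most $2$ in real numbers $\omega_1,\dots,\omega_d$, where $d\le n^2+1$. Let $\Delta$ be an integer polynomial of individual degree at most $D\le4n\cdot4^n$ with $\Delta(\omega)\ne0$. Suppose that the polynomial $\det M_{E,E}$ divides $\Delta$ over $\mathbb{Z}$ whenever $E$ is the support of some $\sigma\in\Sigma$. Then
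\[
P_L(\ws|_{\mathcal D})\le mn+4+dJ,\qquad J\coloneqq\Big\lceil\frac{\log(D+4n+1)}{\log B}\Big\rceil .
\]
\end{proposition}
\begin{IEEEproof}
Regard $\hat w^\sigma$ and $\hat\xi^\sigma$ as linear maps of $(C^\top b,\lambda)$. By Cramer's rule, each coefficient is $Q(\omega)/\Delta(\omega)$ for an integer polynomial $Q$ of individual degree at most $D+4n<B^J$. Write $Q$ as a sum of monomials with coefficients $\pm1$, repeating monomials as needed. Expanding the exponents in base $B$ writes each monomial as a product of at most $dJ(B-1)$ factors from the list
\begin{equation}\label{eq:list}
\omega_i^{B^j},\qquad i\in[d],\quad 0\le j<J .
\end{equation}
The network has four stages.
\begin{enumerate}[label=\arabic*)]
\item Compute $C^\top b$ in depth $2$, using the entries of $A$ and $\sqrt\rho$.
\item For each occurrence of a monomial, pass the appropriate coordinate of $(C^\top b,\lambda)$ through its own chain of linear units with weights from \eqref{eq:list}. A constant monomial uses one edge of weight $1$.
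\item Sum the chains with weights $\pm1/\Delta(\omega)$ to obtain $\hat w^\sigma$ and $\hat\xi^\sigma$. Two further levels, with weights $\pm1$ and $\Gamma$, give $\hat w_i^\sigma+\Gamma v^\sigma$.
\item Take the minimum in Lemma \ref{lem:min} by a binary tree, using $\min\{u,u'\}=u-(u-u')_+$. Since $|\Sigma|\le9^n$, this adds at most $8n$ to the depth.
\end{enumerate}
Up to sign, the weights are the entries of $A$, the list \eqref{eq:list}, and $1$, $\sqrt\rho$, $1/\Delta(\omega)$, $\Gamma$. For large $n_0$ we have $B\ge2$, $J\le3n$ and $dJ\le4n^3$. The depth is therefore at most $dJ(B-1)+8n+5\le4n^3B\le L$.
\end{IEEEproof}

\subsection{Step 3: Choose the Common Denominator}
Let $\omega$ consist of $\rho$ and the entries $G_{ij}$ with $i\le j$, so that $d=n(n+1)/2+1$. Take $\mathcal D=\{\lambda>0\}$ for $\ws$, and $\mathcal D=\{r=0,\ \lambda>0\}$ for $\xs$.

In cases (a) and (b), let $\Delta$ be the product of $\det M_{E,E}$ over all admissible patterns. Each factor has individual degree at most $2n$ and is nonzero at $\omega$. There are at most $4^n$ factors, and at most $2^n$ if $\rho=0$. So we may take $D=2n\cdot4^n$ in (a) and $D=2n\cdot2^n$ in (b).

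In case (c), the second half of \eqref{eq:opt} reads $x=z+(\lambda/\rho)G^{-1}\zeta$, where $\|\zeta\|_\infty\le1$ and $\zeta_i=\sign(z_i)$ if $z_i\ne0$. By diagonal dominance, $[G^{-1}\zeta]_i$ has the sign of $z_i$ whenever $z_i\ne0$. Hence $x_i\neq0$ for such $i$, and every pattern that occurs has $T\subset S$. For such a pattern, add $\rho/(1-\rho)$ times row $i$ of $M_{E,E}$ to row $n+i$, for each $i\in T$. The result is block triangular, which gives the polynomial identity
\[
\det M_{E,E}=(1-\rho)^{|S|-|T|}\rho^{|T|}\det G_{S,S}\det G_{T,T}.
\]
We may thus take $\Delta=\rho^n(1-\rho)^n\prod_{S\subset[n]}(\det G_{S,S})^2$ and $D=2n\cdot2^n$.

In every case, $\log(D+4n+1)\le2\vartheta n+O(\log n)$. Since $d+4\le n^2$ for large $n$, Prop. \ref{prop:build} gives \eqref{eq:upper}. \hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}
We have bounded how compact an exact network for the LASSO or sGMC solution map can be. For generic sensing matrices with $m=\Theta(n)$:
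\begin{enumerate}[label=(\alph*)]
\item every exact network has $\Omega(n^3/\log n)$ edges, although the map has only $O(n^2)$ parameters,
\item at depth $L\ge n^4$ and unrestricted width, the least number of distinct weights is $\Theta(n^2+n^3/\log L)$,
\item for $m\ge n$ and $\log n\ll\log L\ll n$, the leading constant is $1/2$ for LASSO, and the nonconvex penalty raises it to $1$ in the worst case.
\end{enumerate}
Two questions remain. The trade-off is undetermined at small depths, where the bound in Remark \ref{rem:consequences} may not be optimal. It is also open whether polynomially many edges can suffice. Thm. \ref{thm:upper} shows that a negative answer cannot come from counting distinct weights and depth alone.

\appendices
\section{Known Facts}\label{app:facts}
\begin{fact}[{\cite[Lemma 1, Thm. 1(b), Thm. 2(b)]{zy}}]\label{fact:zy}
For $\rho\in[0,1)$ and $\lambda>0$, the saddle points of the problem in Sec. \ref{sec:local} are exactly the solutions of \eqref{eq:opt}. If $A$ has columns in general position, there is exactly one saddle point. Each of its halves has at most $\min\{m,n\}$ nonzero entries, and it depends continuously on $(b,\lambda)\in\R^{2m}\times(0,\infty)$.
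\end{fact}

\begin{fact}[\cite{hoffman52}]\label{fact:hoffman}
For every real matrix $H$ there is a constant $c$ such that $\dist(\theta,\{\theta':H\theta'\le0\})\le c\sum_i([H\theta]_i)_+$ for all $\theta$.
\end{fact}

\begin{fact}[{\cite[Thm. 4.30 and Ch. 9]{fr13}}]\label{fact:cs}
If $x$ is the unique minimizer of $\|x'\|_1$ subject to $Ax'=Ax$, then $\supp(x)$ is exposed. There is an absolute constant $c_2$ such that, if $m\ge c_2s\log(en/s)$ and $A$ has independent standard Gaussian entries, then with probability at least $1-2e^{-m/c_2}$ every $s$-sparse vector is such a unique minimizer.
\end{fact}

\section{A Technical Lemma}\label{app:hard}
\begin{lemma}\label{lem:hard}
Let $\rho\in(0,1)$ and $m\ge n\ge2$. There is a nonempty open set $\Uh\subset\R^{m\times n}$ such that, for generic $A\in\Uh$, all $\lambda>0$ and all $S,T\subset[n-1]$, the pattern $(S\cup\{n\},T)$ is stable at some $((y,0),\lambda)$.
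\end{lemma}
\begin{IEEEproof}
Condition \eqref{eq:opt} is invariant under positive scaling of $(w,b,\lambda)$, so we may take $\lambda=\rho$.

We first construct, for each $q\ge1$, an invertible $A_0\in\R^{q\times q}$ and a vector $y_0\in\R^q$ with the following property. For every $T\subset[q]$ there are a number $\gamma_T$ and a vector $z^T$ with support $T$ such that $e^T\coloneqq\gamma_Ty_0-A_0z^T$ satisfies
\[
[A_0^\top e^T]_i=\sign(z^T_i)\quad(i\in T),\qquad |[A_0^\top e^T]_i|<1\quad(i\notin T).
\]
For $q=1$, take $A_0=y_0=1$, with $(\gamma_T,z^T)=(0,0)$ and $(2,1)$. For the inductive step we use the recursion of Mairal and Yu \cite{my12}:
\[
A_0'=\begin{bmatrix}A_0&2\delta y_0\\0&\delta\end{bmatrix},\qquad y_0'=\begin{bmatrix}y_0\\1\end{bmatrix}.
\]
Choose $\delta>0$ with $\delta|2y_0^\top e^T+\gamma_T|<1$ for all $T$. The number $\gamma_T+2\zeta$ and the vector $(z^T,\zeta/\delta)$ have residual $(e^T,\gamma_T+\zeta)$. Its first $q$ correlations are unchanged, and the last is $\delta(2y_0^\top e^T+\gamma_T+\zeta)$. Hence $\zeta=0$ realizes $T$, and $\zeta=1/\delta-2y_0^\top e^T-\gamma_T>0$ realizes $T\cup\{q+1\}$.

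Now take $q=n-1$, and let
\[
A^\circ=\begin{bmatrix}A_0&\delta' y_0\\0&\delta'\end{bmatrix},
\]
padded with $m-n$ zero rows. For $x=(0,\gamma_T/\delta')$, $z=(z^T,0)$ and $r=0$, the second half of $\xi/\lambda$ is
\[
A^{\circ\top}A^\circ(x-z)=\big(A_0^\top e^T,\ \delta'(y_0^\top e^T+\gamma_T)\big).
\]
For small $\delta'>0$ and every $T$, the second half of \eqref{eq:opt} therefore holds, with strict inequalities off $T$. This survives small changes of the matrix and of $x$, if the entries of $z$ on $T$ are recomputed from the nonsingular equations $[G(x-z)]_i=\sign(z^T_i)$, $i\in T$.

There are finitely many $T$. So $A^\circ$ has an open neighborhood $\Uh$ of matrices of full column rank in which, for every $S$ and $T$, this can be arranged with $\supp(x)=S\cup\{n\}$. Finally, choose $y$ with $A^\top y=G((1-\rho)x+\rho z)+\lambda\sign(x)$. The first half of $\xi$ is then $\lambda\sign(x)$, so the pattern is stable.
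\end{IEEEproof}

\section{Proof of Corollary \ref{cor:floor}}\label{app:floor}
Since \eqref{eq:main} fails, we have $k\ge65$. Use the table from the proof of Thm. \ref{thm:lower}(a). For each of its patterns, fix a closed ball of inputs on which the pattern is stable and the solution is affine. Suppose that a sequence of parameters and biases has uniform error $\eps_j\to0$ on the union of these balls.

Let $H$ be the number of ReLUs. For each $j$ and each ball, some configuration is valid on at least a fraction $2^{-H}$ of the volume of the ball. Pass to a subsequence along which these configurations do not depend on $j$. An affine function with gradient $g\neq0$ is bounded by $\eps_j$ in absolute value only on a slab of width $2\eps_j/\|g\|_2$. If that slab covers a fixed fraction of a fixed ball, then $\|g\|_2=O(\eps_j)$. Applied to the error, this shows that the values of the corresponding path polynomials converge to the entries of $g_{E,p}$.

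Substitute these path polynomials into \eqref{eq:h}, treating the weights as indeterminates. Because \eqref{eq:main} fails, $R^t$ exceeds one of the two monomial counts in Prop. \ref{prop:count}. The $R^t$ formal products therefore satisfy a nontrivial linear relation over $\F$. This relation holds along the sequence, and hence in the limit, which contradicts freeness. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}
(a) By Lemma \ref{lem:exposed}, the network serves $(S,\emptyset)$ whenever $|S|\le s$. The singletons give $P\ge mn$, as in the proof of Thm. \ref{thm:lower}(a).

Split $[n]$ into $t_1=\lfloor m/4\rfloor$ probes, $t_2=\lfloor n/4\rfloor$ targets and $N\ge n/2$ ruler indices. Form a table with one row for each pair of a probe $p$ and a target $j$. Its entries are $h_{(S,\emptyset),p}$ for $S=\{p,j\}\cup Q$, where $Q$ runs over the sets of $s-2$ ruler indices. Since $m\ge12$ and $n/s\ge4$,
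\[
\frac{mn}{64}\le t=t_1t_2\le\frac{mn}{2},\qquad
\log R=\log\binom{N}{s-2}\ge(s-2)\log\frac{n}{2s}\ge\frac s6\log\frac ns .
\]
By Prop. \ref{prop:count}, it remains to show that this table is free over $\F$. Since $A$ is generic, a linear relation would be an identity between rational functions of $A$. So it suffices to give a family of matrices on which the table is defined and separated.

Work in a coordinate subspace $\R^{t_1}\oplus\R\oplus\R^{s-1}$ of $\R^m$. Place the ruler columns in the last summand so that any $s-1$ of them are independent. Different sets $Q$ then span different hyperplanes of $\R^{s-1}$. The squared distances to these hyperplanes are different quadratic forms, so there is $c\in\R^{s-1}$ at which their values $\delta_Q$ are pairwise distinct. For variables $u_{pj}\in(-1/m,1/m)$, with $u_j=(u_{pj})_p\in\R^{t_1}$, set
\[
a_p=(e_p,0,c),\qquad a_j=\Big(u_j,\sqrt{1-\|u_j\|_2^2},\,0\Big),
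\]
where $e_p$ is the $p$th unit vector. The number $1/[G_{S,S}^{-1}]_{p,p}$ is the squared distance from $a_p$ to the span of the other columns in $S$. As $a_j$ is a unit vector orthogonal to the ruler,
\[
h_{(S,\emptyset),p}=\frac{1}{(1-\rho)(1+\delta_Q-u_{pj}^2)} .
\]
Each row depends on its own variable, and its entries have distinct poles. The table is therefore separated.

(b) The lower bound follows from (a), because $\binom{P+mnL}{P}\le(mnL+1)^P\le L^{2P}$. For the upper bound, apply Prop. \ref{prop:build} with $\omega$ consisting of $\rho$ and the entries of $A$, so that $d=mn+1$. Let $\Delta$ be the product of $\det M_{E,E}$ over the admissible patterns with $|S|,|T|\le s$. Their number $F$ is at most $\min\{4^n,(en/s)^{2s}\}$, and we may take $D=4nF$. Since $(n/s)^s\ge n$, we have $\log(D+4n+1)=O(s\log(n/s))$. Since $\log B\ge\frac15\log L$ for large $n_0$, the claimed bound follows. \hfill$\blacksquare$

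\end{document}
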